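# Unit Selection with Multivalued and Continuous Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit function of the unit selection problem is the average payoff of selecting an individual whose counterfactual response type is unknown. Li and Pearl bounded it using covariates and mediators. For a pure mediator their bounds are not sharp, and later formulas for the sharp interval require at most three mediator values or special data. We treat arbitrary pure mediators, allowing covariates and hidden treatment–mediator confounding. We give closed-form bounds that are sharp for every continuous mediator. For discrete mediators their error is at most proportional to the largest probability of a single value, with an optimal constant in the unconfounded case. For any fixed numbers of treatments and outcomes, we compute the sharp bounds to any fixed accuracy in time polynomial in the number of mediator values. Exact computation is strongly NP-hard, even on the diagram $X\to Z\to Y$.

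## 1 Introduction

Many interventions act through a quantity that can be measured in detail. An advertisement changes the time spent on a website, and a drug changes the concentration of a biomarker. A decision maker wants to reach individuals who respond only if treated, but cannot observe one individual both treated and untreated. The mediator helps to limit how many such individuals there can be.

Li and Pearl (2019) formalized this decision with the benefit function. Building on Mueller, Li, and Pearl (2022), they later narrowed its bounds using non-descendant covariates, partial mediators, and pure mediators (Li and Pearl 2022, Theorems 1–3). Shu, Lei, and Li (2026) extended such outer bounds to multivalued treatments and outcomes, and Xie and Li (2026) gave optimization formulations. Sharp bounds are known for binary pure mediators (Dawid, Murtas, and Musio 2016; Dawid, Humphreys, and Musio 2024). Demuru, Musio, and Dawid (2026) allow general outcomes and list multivalued mediators and treatments as future work.

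The closest work is that of Qi and Xiong (2026), who use experimental data on a finite pure mediator. They find the sharp lower bound on the share of compliers. They find the sharp upper bound when the mediator has at most three values, or when one value carries half of the pooled probability. For other mediators they give outer bounds and relate the problem to cuts and subset sums. Their outer bounds can fail to be sharp with four values. General polynomial programs also apply (Zhang, Tian, and Bareinboim 2022; Duarte et al. 2024), but a mediator with $n$ values produces $2^n$ outcome response types.

As an illustration, suppose a retailer's newsletter affects purchases only through a customer's level of engagement. The retailer has both a randomized trial and records of customers who chose whether to subscribe. For the data in Section 4, the earlier bounds put the average benefit between $-10$ and $30$. The sharp interval is $[2.8,17.2]$, which settles the decision.

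This paper addresses the upper bound for all pure mediators. We give a closed form that is sharp for continuous mediators and nearly sharp for finely divided ones (Theorem 1). We prove optimal guarantees for coarse mediators without confounding (Theorem 2). We give a polynomial-time approximation scheme (Theorem 3), and show that it cannot be made fully polynomial unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

## 2 Preliminaries

Let $x,x'$ be the treatments and $y=1$, $y'=0$ the outcomes. Let $\beta,\gamma,\theta,\delta$ be the benefits of selecting a complier, an always-taker, a never-taker, and a defier. For a population $c$, the benefit function is
$$f(c)=\beta P(y_x,y'_{x'}|c)+\gamma P(y_x,y_{x'}|c)+\theta P(y'_x,y'_{x'}|c)+\delta P(y'_x,y_{x'}|c).$$
Write $\mathrm{PNS}=P(y_x,y'_{x'}|c)$. Li and Pearl (2022) showed that
$$f(c)=W+\sigma\,\mathrm{PNS},\tag{1}$$
where
$$\sigma=\beta-\gamma-\theta+\delta,\qquad W=(\gamma-\delta)P(y_x|c)+\delta P(y_{x'}|c)+\theta P(y'_{x'}|c).$$

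**The diagram.** We use the diagram $G$ with edges
$$X\to Z\to Y,\qquad X\leftrightarrow Z,\qquad (C,V)\to X,Z,Y.$$
Here $V$ is a set of observed covariates with finitely many values, and $X\leftrightarrow Z$ denotes a hidden common cause. The mediator takes values in a Borel set $\mathcal Z\subseteq\mathbb R^d$. In each stratum $(c,v)$ we have $Y_z=g(z,\xi)$, where $g$ is measurable and $\xi$ is independent of $(X,Z_x,Z_{x'})$. We call $(Y_z)_z$ the *response function*.

Taking $Z=Y$ gives the setting of Li and Pearl's Theorem 1. Removing $V$ and the hidden common cause gives the setting of their Theorem 3.

**The data.** Fix a stratum and suppress it from the notation. The data are the observational law of $(X,Z,Y)$ and the law of $(Z,Y)$ under each treatment. They determine the risk $r(z)=P(Y_z=1)$, which is the conditional probability of $y$ given $Z=z$ in every regime. For $a\in\{x,x'\}$ they also determine the measures
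$$p_a=P(Z_x\in\cdot\,,X=a),\qquad q_a=P(Z_{x'}\in\cdot\,,X=a).$$
Indeed, $p_x$ and $q_{x'}$ are observational, while $p=p_x+p_{x'}$ and $q=q_x+q_{x'}$ are experimental.

A model compatible with the data amounts to a coupling $\pi_a$ of $p_a$ and $q_a$ for each $a$, together with an independent response function with means $r$. Every such choice is realized on $G$, by letting the hidden common cause be $(X,Z_x,Z_{x'})$. It gives
$$\mathrm{PNS}=\sum_a\int P(Y_z=1,Y_{z'}=0)\,d\pi_a(z,z').\tag{2}$$

We call the data *unconfounded* if $p_a=P(a)p$ and $q_a=P(a)q$. Then $\pi_x+\pi_{x'}$ ranges over all couplings of $p$ and $q$, so the index $a$ can be dropped. In this case the attainable values of PNS are the same with or without the edge $X\leftrightarrow Z$.

Let $U^*$ be the supremum of PNS over compatible models. A bound is *sharp* if it equals the corresponding infimum or supremum. Mechanisms can be chosen separately in different strata, so the sharp bounds for $c$ are the averages of the sharp bounds for $(c,v)$. Accordingly, **the quantities $L,U,T,\alpha$ below are computed in each stratum and then averaged with weights $P(v|c)$.**

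## 3 Selection Criteria with Pure Mediators

All proofs are in the appendix. We write $s_+=\max\{s,0\}$.

### 3.1 Arbitrary Mediators

For $t\in[0,1]$, let
$$F_a(t)=p_a\{r>t\},\qquad G_a(t)=q_a\{r>t\},\qquad H_a(t)=q_a\{1-r>t\}.$$
Let $\alpha=\sup_z\max\{p(\{z\}),q(\{z\})\}$ be the largest probability of a single mediator value.

**Theorem 1.** *For data compatible with $G$, define*
$$L=\sum_a\int_0^1\big(F_a(t)-G_a(t)\big)_+\,dt,\qquad U=\sum_a\int_0^1\min\{F_a(t),H_a(t)\}\,dt.$$
*Then*
$$W+\sigma L\le f(c)\le W+\sigma U\quad\text{if }\sigma\ge0,$$
$$W+\sigma U\le f(c)\le W+\sigma L\quad\text{if }\sigma<0.$$
*Moreover:*

*(a) The value $\mathrm{PNS}=L$ is attained. The interval is contained in that of Li and Pearl's Theorem 1 with covariates $V$, and equals it when $Z=Y$.*

*(b) We have $U-12\alpha\le U^*\le U$. In particular, both bounds are sharp whenever $p$ and $q$ have no atoms.*

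*(c) For unconfounded data, some compatible model has $\mathrm{PNS}\ge U-\alpha/2$. For every odd $n$ there are unconfounded data with $\alpha=1/n$ and $U^*=U-\alpha/2$.*

For a finite mediator, $L$ and $U$ require only sorting the risks and taking cumulative sums. If the data are unconfounded and no value has probability above $2\%$, then $U$ is within $0.01$ of the sharp bound.

For finite unconfounded data, $L$ is the bound of Qi and Xiong (2026), and its extension here is routine. The main content is in (b) and (c). One response function has to serve all pairs of mediator values at once, and these parts show that this requirement costs only $O(\alpha)$.

### 3.2 Finite Mediators

When $\alpha$ is large, it helps to use the fact that an individual with $Z_x=Z_{x'}$ is never a complier. Define
$$T=\sum_a\max_{\pi_a}\sum_{z\ne z'}\pi_a(z,z')\min\{r(z),1-r(z')\},$$
where $\pi_a$ ranges over couplings of $p_a$ and $q_a$. Each maximum is a transportation problem. For unconfounded data, $T$ is the pairwise outer bound of Qi and Xiong. The next theorem determines how loose it can be.

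**Theorem 2.** *Let $Z$ be finite. Then $U^*\le T\le U$, and the following hold.*

*(a) We have $T-L\le\frac74(U^*-L)$. Hence, for $\sigma\neq0$, the benefit function is point identified if and only if $T=L$.*

*(b) For unconfounded data, $T-L\le\frac32(U^*-L)$. The factor $\frac32$ is optimal.*

*(c) In any stratum where $r(z)\le\frac15$ for all $z$,*
$$U^*=T=P(y_x)-\sum_a\sum_z r(z)\big(p_a(z)+q_a(z)-P(a)\big)_+.$$
*For unconfounded data, $r\le\frac13$ suffices, and the threshold $\frac13$ is optimal.*

Part (c) gives the exact answer for uncommon outcomes, such as clicks on an advertisement.

Since $\sum_a\pi_a(z,z')\le\min\{p(z),q(z')\}$, in each stratum $T$ is at most the mediator terms in Li and Pearl's Theorems 2 and 3. Section 4.2 shows that their interval has no guarantee like (a) or (b).

### 3.3 Multivalued Treatments and Outcomes

Now let $X$ take values $1,\dots,m$, let $Y$ take values in a set $\mathcal Y$ of size $k$, and let $Z$ be finite. Write $r_z$ for the law of $Y_z$. A benefit vector is a function $b$ on $\mathcal Y^m$, which we rescale to take values in $[0,1]$. Then
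$$f(c)=\mathbb E\big[b(Y_{Z_1},\dots,Y_{Z_m})\mid c\big].$$
Let $f^*$ be its maximum over compatible models. The minimum is obtained by replacing $b$ with $1-b$.

Let $\Gamma(z_1,\dots,z_m)$ be the maximum of $\mathbb E\,b(Y_{z_1},\dots,Y_{z_m})$ over response functions with marginals $r_z$. Let $T_b$ be the maximum of $\mathbb E\,\Gamma(Z_1,\dots,Z_m)$ over laws of $(X,Z_1,\dots,Z_m)$ that agree with the data. For fixed $m$ and $k$, these are linear programs of polynomial size. Put $\alpha=\max_{x,z}P(Z_x=z)$, and average over strata as before.

**Theorem 3.** *Fix $m$ and $k$.*

*(a) There is a deterministic algorithm that, given rational data, $b$, and $\varepsilon\in(0,1)$, returns a number $\phi$ with*
$$\phi\le f^*\le\phi+\varepsilon$$
*and a compatible model with benefit at least $\phi$. Its running time is $2^{2^{O(1/\varepsilon^2)}}$ times a polynomial in the input length whose degree does not depend on $\varepsilon$.*

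*(b) For every integer $N\ge1$,*
$$0\le T_b-f^*\le\frac m2\sqrt{k/N}+2m(2mk^N+1)\,\alpha.$$
*Hence $T_b-f^*\to0$ uniformly as $\alpha\to0$.*

The number $\phi+\varepsilon$ is a valid bound within $\varepsilon$ of the sharp one, for every finite mediator and all data.

### 3.4 Exact Computation

**Theorem 4.** *On the diagram $X\to Z\to Y$, with binary $X,Y$, finite $Z$, and no confounding, it is strongly NP-hard to decide whether $U^*=U$. This holds even when $r$ is constant. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $U^*$ within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

Zaffalon et al. (2024) proved that causal bounds are NP-hard to compute on polytrees, with the diagram as part of the input. Here the diagram is fixed and has three nodes.

## 4 Examples

Both examples use constructed population distributions.

### 4.1 Newsletter Selection

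Let $x$ denote receiving the newsletter, $y$ a purchase, and $Z\in\{1,2,3,4\}$ the level of engagement. Half of the customers subscribe when free to choose. The benefit vector is $(100,-20,0,-40)$, and the data are as follows.

| Engagement $z$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Purchase rate $r(z)$ | 0.05 | 0.45 | 0.55 | 0.95 |
| Share in each experimental arm | 0.25 | 0.25 | 0.25 | 0.25 |
| Share in each observational group | 0.05 | 0.45 | 0.45 | 0.05 |

Here $f(c)=-10+80\,\mathrm{PNS}$. The appendix derives the following bounds.

| Method | PNS | Benefit |
|---|---|---|
| Li and Pearl's Theorems 1 and 2 | $[0,\ 0.5]$ | $[-10,\ 30]$ |
| Sharp mediator bounds from the experiment alone | $[0,\ 0.5]$ | $[-10,\ 30]$ |
| Theorem 1 | $[0.16,\ 0.34]$ | $[2.8,\ 17.2]$ |

Both endpoints in the last row are attained. Only that row shows that the benefit is positive.

### 4.2 An Identified Benefit

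Let the data be unconfounded, with $r=(\frac12,\frac12,0,1)$, $p=(\frac12,\frac12,0,0)$, and $q=(0,0,\frac12,\frac12)$. Li and Pearl's Theorem 3 gives $0\le\mathrm{PNS}\le\frac12$. For $t<1$ we have $F(t)=\mathbf 1\{t<\frac12\}$ and $G(t)=H(t)=\frac12$, so $L=U=\frac14$. Their interval thus has width $\frac12$ although the sharp interval is a point.

## 5 Discussion

The results assume that the treatment has no direct effect on the outcome and that the outcome has no hidden confounder given $(C,V)$. They concern population distributions and do not account for sampling error.

The constants $\frac12$, $\frac32$, and $\frac13$ for unconfounded data are optimal. We do not claim this for their confounded counterparts $12$, $\frac74$, and $\frac15$. The algorithm of Theorem 3(a) establishes approximability, but its dependence on $\varepsilon$ makes it impractical. In applications one would report $[L,U]$ or $[L,T]$, together with the guarantees of Theorems 1 and 2.

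## 6 Conclusion

With binary treatment and outcome and a continuous pure mediator, the sharp bounds on the benefit function are given by one-dimensional integrals. With a discrete mediator the same integrals are accurate up to a multiple of the largest atom. The remaining gap is strongly NP-hard to compute exactly, but can be approximated to any fixed accuracy in polynomial time.

## Appendix

### A.1 Proof of Theorems

Every inequality to be proved is preserved by averaging over strata, so we work in a single stratum.

#### Lemmas for Theorems 1 and 2

The first lemma is the classical quantile coupling.

**Lemma 5.** *Let $\mu,\nu$ be finite measures on $\mathcal Z$, and let $g,h:\mathcal Z\to[0,1]$ be measurable. There is a measure $\pi$ on $\mathcal Z^2$ of mass $\min\{\mu(\mathcal Z),\nu(\mathcal Z)\}$, with marginals at most $\mu$ and $\nu$, such that for all $t$,*
$$\pi\{g(z)>t,\ h(z')>t\}=\min\{\mu\{g>t\},\ \nu\{h>t\}\}.$$

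*Proof.* Let $g^\downarrow$ on $(0,\mu(\mathcal Z))$ and $h^\downarrow$ on $(0,\nu(\mathcal Z))$ be the decreasing rearrangements. Give the shorter interval Lebesgue measure. For $s$ in it, draw $z$ from $\mu$ conditioned on $g=g^\downarrow(s)$, and $z'$ from $\nu$ conditioned on $h=h^\downarrow(s)$. The sets $\{g^\downarrow>t\}$ and $\{h^\downarrow>t\}$ are initial intervals of lengths $\mu\{g>t\}$ and $\nu\{h>t\}$. ∎

Let $S\subseteq\mathcal Z$ be measurable and let $\xi$ be uniform on $[0,1]$. The *$S$-response* is
$$Y_z=\mathbf 1\{\xi<r(z)\}\ \text{ for }z\in S,\qquad Y_z=\mathbf 1\{\xi>1-r(z)\}\ \text{ for }z\notin S.$$
It has means $r$, and
$$P(Y_z=1,Y_{z'}=0)=\begin{cases}\min\{r(z),1-r(z')\}&\text{if exactly one of }z,z'\text{ is in }S,\\ (r(z)-r(z'))_+&\text{otherwise.}\end{cases}\tag{3}$$
Qi and Xiong use such opposed thresholds for a dominant value and for disjoint supports. Our task is to choose $S$ for arbitrary data.

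Write $F_a=F_a^++F_a^-$ and $H_a=H_a^++H_a^-$, where $+$ restricts the measure to $S$ and $-$ restricts it to $S^c$.

**Lemma 6.** *For every $S$, some compatible model has*
$$\mathrm{PNS}\ge\sum_a\int_0^1\min\{F_a,\ H_a,\ F_a^++H_a^+,\ F_a^-+H_a^-\}\,dt.$$

*Proof.* Apply Lemma 5, with $g=r$ and $h=1-r$, to the pair $(p_a|_S,\ q_a|_{S^c})$ and to the pair $(p_a|_{S^c},\ q_a|_S)$. The unused parts of $p_a$ and $q_a$ have equal mass. Couple them arbitrarily, and use the $S$-response.

We have $\min\{g,h\}=\int_0^1\mathbf 1\{g>t,h>t\}\,dt$. So by (2) and (3),
$$\mathrm{PNS}\ge\sum_a\int_0^1\big(\min\{F_a^+,H_a^-\}+\min\{F_a^-,H_a^+\}\big)\,dt.$$
The sum of the two minima is the minimum of the four possible sums. ∎

**Lemma 7** (Bárány and Grinberg 1981). *For any norm on $\mathbb R^d$ and any vectors $v_1,\dots,v_n$ of norm at most $1$, there are signs $\chi_i\in\{-1,1\}$ such that $\|\sum_{i\le j}\chi_iv_i\|\le2d$ for all $j$.*

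#### Proof of Theorem 1

**Validity.** The Fréchet inequalities give
$$(r(z)-r(z'))_+\le P(Y_z=1,Y_{z'}=0)\le\min\{r(z),1-r(z')\}.\tag{4}$$
Every coupling $\pi_a$ satisfies
$$\pi_a\{r(z)>t\ge r(z')\}\ge(F_a(t)-G_a(t))_+,\tag{5}$$
$$\pi_a\{r(z)>t,\ 1-r(z')>t\}\le\min\{F_a(t),H_a(t)\}.\tag{6}$$
Integrating over $t$ and using (2) and (4) gives $L\le\mathrm{PNS}\le U$. The bounds on $f(c)$ follow from (1).

**Part (a).** The $\mathcal Z$-response attains the left side of (4) for all pairs. Lemma 5 with $g=h=r$ gives equality in (5) for all $t$. So $L$ is attained.

We have $\int F_a=P(y_x,a)$, $\int G_a=P(y_{x'},a)$, and $\int H_a=P(y'_{x'},a)$. Move the integrals inside the positive part and the minimum. Consistency then gives
$$L\ge\big(P(y)-P(y_{x'})\big)_++\big(P(y_x)-P(y)\big)_+,$$
$$U\le\min\{P(y,x),\ P(y'_{x'})-P(y',x')\}+\min\{P(y_x)-P(y,x),\ P(y',x')\}.$$
Expanding the right sides gives the four-term bounds of Tian and Pearl (2000), which Li and Pearl's Theorem 1 averages over strata. If $Z=Y$, the integrands are constant on $(0,1)$, so equality holds.

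**Part (b).** Identify $\mathcal Z$ with a Borel subset of $[0,1]$ by a Borel isomorphism, and fix $\eta>0$. For any finite measure, $[0,1]$ can be partitioned into finitely many sets, each a single point or an interval of mass at most $\eta$. Apply this to the image of $p+q$ under $r$, and take preimages. Apply it again inside each of the finitely many preimages of single points.

This partitions $\mathcal Z$ into cells $I_1,\dots,I_n$, which we list in nondecreasing order of $r$. Each cell is a single point or has $(p+q)$-mass at most $\eta$. Put
$$v_i=\big(p_x(I_i),\ p_{x'}(I_i),\ q_x(I_i),\ q_{x'}(I_i)\big),\qquad\|s\|=\max\{|s_1|+|s_2|,\ |s_3|+|s_4|\}.$$
Then $\|v_i\|\le\alpha':=\max\{\alpha,\eta\}$. By Lemma 7 there are signs for which every initial signed sum has norm at most $8\alpha'$. Every final signed sum then has norm at most $16\alpha'$. Let $S$ be the union of the cells with positive sign.

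The set $\{r>t\}$ is a final run of cells together with part of at most one cell of mass at most $\eta$. The set $\{1-r>t\}$ has the same form with an initial run. Put $d_a=F_a^+-F_a^-$ and $e_a=H_a^+-H_a^-$. For every $t$,
$$\sum_a|d_a|\le16\alpha'+\eta,\qquad\sum_a|e_a|\le8\alpha'+\eta.$$
Also,
$$F_a^\pm+H_a^\pm=\tfrac12(F_a+H_a)\pm\tfrac12(d_a+e_a)\ge\min\{F_a,H_a\}-\tfrac12(|d_a|+|e_a|).$$
Lemma 6 gives $U^*\ge U-12\alpha'-\eta$. Let $\eta\to0$.

**Part (c).** Drop the index $a$. Choose $\rho\in[0,1]$ with
$$(p+q)\{r>\rho\}\le1\le(p+q)\{r\ge\rho\}.$$
Consider any $S$ with $\{r>\rho\}\subseteq S\subseteq\{r\ge\rho\}$, and put $\Delta=p(S)-q(S^c)=(p+q)(S)-1$. We bound the last two terms in Lemma 6.

- If $t\ge\rho$, then $F^+=F$, so $F^++H^+\ge F$.
- If $t<\rho$, then $F^+=p(S)\ge H^-+\Delta$, so $F^++H^+\ge H+\Delta$.
- If $t\ge1-\rho$, then $H^-=H$, so $F^-+H^-\ge H$.
- If $t<1-\rho$, then $H^-=q(S^c)\ge F^+-\Delta$, so $F^-+H^-\ge F-\Delta$.

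Hence some compatible model has
$$\mathrm{PNS}\ge U-\rho(-\Delta)_+-(1-\rho)\Delta_+.\tag{7}$$

Now take
$$S_0=\{r>\rho\}\cup\{r=\rho,\ z<s\},\qquad S_1=\{r>\rho\}\cup\{r=\rho,\ z\le s\},$$
where $s\in[0,1]$ is least such that $(p+q)(S_1)\ge1$. Their imbalances satisfy $\Delta_0\le0\le\Delta_1$. The two sets differ in at most one point, so $\Delta_1-\Delta_0\le2\alpha$. The smaller of the two losses in (7) is at most their average with weights $1-\rho$ and $\rho$. This average is
$$\rho(1-\rho)(\Delta_1-\Delta_0)\le\alpha/2.$$

For optimality, let $p=q$ be uniform on an odd number $n$ of values, and let $r\equiv\frac12$. Then $U=\frac12$. Condition on the response function, and let $A=\{z:Y_z=1\}$. The conditional probability of being a complier is
$$\pi(A\times A^c)\le\frac{\min\{|A|,\ n-|A|\}}n\le\frac12-\frac1{2n}.\tag{8}$$
Thus $U^*=U-\alpha/2$. ∎

#### Proof of Theorem 2

Pairs with $z=z'$ contribute nothing to (2). So (4) gives $U^*\le T$, and (6) gives $T\le U$.

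**Parts (a) and (b).** Let $h$ be the number of couplings, so that $h=2$ in general and $h=1$ for unconfounded data. Choose couplings attaining $T$ that are vertices of their transportation polytopes. The support of each is a forest on two copies of $\mathcal Z$.

Form a graph on $\mathcal Z$ by joining distinct $z,z'$ whenever some chosen coupling gives positive mass to $(z,z')$ or $(z',z)$. Any $j$ values span at most $2j-1$ edges of each forest. Hence every nonempty subgraph has a vertex of degree less than $4h$, and greedy coloring gives a proper coloring with $4h$ colors.

Choose $2h$ of the colors uniformly at random, and let $S$ be the set of values with these colors. Each edge has exactly one endpoint in $S$ with probability $\lambda=2h/(4h-1)$. Use the $S$-response with the chosen couplings. By (3) and (5), the expected PNS is
$$\lambda T+(1-\lambda)\sum_a\sum_{z,z'}\pi_a(z,z')(r(z)-r(z'))_+\ \ge\ \lambda T+(1-\lambda)L.$$
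Therefore $U^*-L\ge\lambda(T-L)$, where $\lambda=\frac47$ for $h=2$ and $\lambda=\frac23$ for $h=1$. Since $L$ is attained, the identification criterion follows.

For optimality in (b), take $n=3$ in (8), which is the three-state example of Qi and Xiong. There $L=0$ and $U^*=\frac13$, while a cyclic coupling gives $T=\frac12$.

**Part (c).** Every coupling has $\pi_a(z,z)\ge(p_a(z)+q_a(z)-P(a))_+$. So $T$ is at most the stated expression, and it remains to attain that expression.

Fix an order on $\mathcal Z$. For each $a$, let $z_a$ be a median of $p_a+q_a$. Form three groups: the values before $z_a$, the value $z_a$, and the values after it. The first and last groups each have $(p_a+q_a)$-mass at most $P(a)$.

Put mass $e=(p_a(z_a)+q_a(z_a)-P(a))_+$ on $(z_a,z_a)$. The total mass left to couple is $P(a)-e$. In each group, remaining supply plus remaining demand is at most $P(a)-e$. This is clear if $e=0$. If $e>0$, the middle group has exactly this amount, and so do the other two together.

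By Hall's condition for transportation problems, the remainder can be coupled using only pairs from different groups. Indeed, for one group the condition is the inequality just shown, and any two groups together can send mass to all three.

The partitions for the two values of $a$ have a common refinement with at most five classes. For unconfounded data there is one partition, with at most three classes. Assign the classes disjoint subintervals of $[0,1]$ of length $\frac15$, or $\frac13$ in the unconfounded case. Let $Y_z=1$ when a uniform $\xi$ falls in a fixed subset, of length $r(z)$, of the interval for the class of $z$. Every coupled pair $z\ne z'$ then has $P(Y_z=1,Y_{z'}=0)=r(z)$, so the expression is attained.

Finally, let $p=q$ be uniform on three values and let $r\equiv\rho\in(\frac13,\frac12]$. Inequality (8) still holds, so $U^*\le\frac13<\rho=T$. ∎

#### Lemmas for Theorem 3

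We represent the response function by a short word attached to each mediator value. The argument combines sparsification by sampling (Althöfer 1994; Lipton, Markakis, and Mehta 2003) with the enumeration and vertex rounding used for knapsack problems (Frieze and Clarke 1984).

Let $E_x=\mathbf 1\{X=x\}$ and $p_{x,e}(z)=P(E_x=e,Z_x=z)$. The data determine these numbers. A law of $(X,Z_1,\dots,Z_m)$ agrees with the data exactly when it has these marginals. Put $\omega(z)=\sum_xP(Z_x=z)$, so that $\sum_z\omega(z)=m$.

Fix $N$. A *word* is an element $w\in\mathcal Y^N$, and $\hat w$ denotes the empirical distribution of its letters. A *code* $\kappa$ assigns to each $z$ a distribution $\kappa(z,\cdot)$ on words. It is *deterministic* if each of these rows is a point mass, and we then write $\kappa(z)$ for the word.

Let $A(\kappa)$ be the maximum of
$$\mathbb E\,\frac1N\sum_{i=1}^Nb(Q_{1,i},\dots,Q_{m,i})$$
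over joint laws of $X$ and random words $Q_1,\dots,Q_m$ satisfying
$$P(E_x=e,\ Q_x=w)=\sum_zp_{x,e}(z)\kappa(z,w)\qquad\text{for all }x,e,w.\tag{9}$$
With TV denoting total variation distance, define
$$R(\kappa)=\sum_{z,w}\omega(z)\kappa(z,w)\,\mathrm{TV}(\hat w,r_z),\qquad\Phi(\kappa)=A(\kappa)-R(\kappa).$$
Thus $\Phi$ depends on $\kappa$ only through $D=2mk^N+1$ linear forms, namely $R$ and the right sides of (9). The number $D$ does not depend on the number of mediator values.

Any law satisfying (9) can be *lifted*, as follows. Given $(X,Q_1,\dots,Q_m)$, draw each $Z_x$ with probabilities proportional to $p_{x,E_x}(z)\kappa(z,Q_x)$. Then $(E_x,Z_x,Q_x)$ has law $p_{x,e}(z)\kappa(z,w)$. In particular, $(X,Z_1,\dots,Z_m)$ agrees with the data.

**Lemma 8.** *Every deterministic code $\kappa$ yields a compatible model with benefit at least $\Phi(\kappa)$.*

*Proof.* Lift a law attaining $A(\kappa)$, so that $Q_x=\kappa(Z_x)$. Independently draw $I$ uniformly from $\{1,\dots,N\}$, and let $\tilde Y_z$ be the $I$th letter of $\kappa(z)$. The response function $\tilde Y$ gives benefit $A(\kappa)$.

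Using fresh randomness, maximally couple each $\tilde Y_z$ to a variable $Y_z$ with law $r_z$. The response function $(Y_z)_z$ is independent of $(X,Z_1,\dots,Z_m)$, so the resulting model is compatible. By the union bound, the probability that $Y_{Z_x}\ne\tilde Y_{Z_x}$ for some $x$ is at most $R(\kappa)$. Since $0\le b\le1$, the claim follows. ∎

**Lemma 9.** *Let $\epsilon_N=\frac m2\sqrt{k/N}$. Some deterministic code has $\Phi\ge f^*-\epsilon_N$. The code $\kappa(z,\cdot)=r_z^{\otimes N}$ has $\Phi\ge T_b-\epsilon_N$.*

*Proof.* If $w\sim r_z^{\otimes N}$, then
$$\mathbb E\,\mathrm{TV}(\hat w,r_z)\le\tfrac12\sum_{y\in\mathcal Y}\sqrt{r_z(y)/N}\le\tfrac12\sqrt{k/N}.\tag{10}$$

For the first claim, take a model attaining $f^*$ and draw $N$ independent copies of its response function. Let $\kappa(z)$ list their values at $z$. For each realization of $\kappa$, the words $Q_x=\kappa(Z_x)$ satisfy (9). Hence $\mathbb EA(\kappa)\ge f^*$, while $\mathbb ER(\kappa)\le\epsilon_N$ by (10). Some realization therefore has $\Phi\ge f^*-\epsilon_N$.

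For the second claim, draw $(X,Z_1,\dots,Z_m)$ from a law attaining $T_b$. Given this draw, take $N$ independent copies of a response function attaining $\Gamma(Z_1,\dots,Z_m)$. Let $Q_x$ list their values at $Z_x$. Conditionally, $Q_x$ has law $r_{Z_x}^{\otimes N}$, so (9) holds. Thus $A(\kappa)\ge T_b$, and $R(\kappa)\le\epsilon_N$ by (10). ∎

**Lemma 10.** *Suppose $\omega(z)\le\tau$ for every nondeterministic row $z$ of a code $\kappa$. Then some deterministic code $\kappa'$ has $\Phi(\kappa')\ge\Phi(\kappa)-2D\tau$. For rational inputs, it can be found in time polynomial in the sizes of $\kappa$ and the data.*

*Proof.* Suppose there are $\ell$ nondeterministic rows. Consider the polytope of codes that agree with $\kappa$ on all other rows and on the $D$ linear forms. It is defined by nonnegativity and $\ell+D$ equations. A vertex, which can be found by linear programming, has at most $\ell+D$ positive entries in these $\ell$ rows. Each row has at least one, so the set $J$ of nondeterministic rows of the vertex has size at most $D$. The vertex has the same value of $\Phi$ as $\kappa$.

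Replace each row in $J$ by an arbitrary word to obtain $\kappa'$. This raises $R$ by at most $\sum_{z\in J}\omega(z)\le D\tau$.

To compare the values of $A$, lift an optimal law for the vertex and replace each $Q_x$ by $\kappa'(Z_x)$. The new law satisfies (9) for $\kappa'$. A word changes only if some $Z_x$ lies in $J$, which has probability at most $D\tau$. So $A$ falls by at most $D\tau$. ∎

#### Proof of Theorem 3

**Part (a).** Set $N=\lceil m^2k/\varepsilon^2\rceil$ and $\tau=\varepsilon/(4D)$, so that $\epsilon_N\le\varepsilon/2$. Call $z$ *heavy* if $\omega(z)>\tau$. There are at most $m/\tau$ heavy values. The algorithm has three steps.

1. For each assignment of words to the heavy values, maximize $\Phi$ over all codes extending it. This is a linear program in $\kappa$ and the law of $(X,Q_1,\dots,Q_m)$.
2. Apply Lemma 10 to the best code found, obtaining $\kappa'$.
3. Return $\phi=\Phi(\kappa')$ and the model of Lemma 8.

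The deterministic code of Lemma 9 is feasible for one of the programs, so step 1 finds a value of at least $f^*-\varepsilon/2$. Step 2 loses at most $2D\tau=\varepsilon/2$. Lemma 8 gives $\phi\le f^*$.

There are at most $(k^N)^{m/\tau}=2^{2^{O(1/\varepsilon^2)}}$ programs. Each has at most $|\mathcal Z|k^N+mk^{mN}$ variables and $|\mathcal Z|+D$ equality constraints. This gives the stated running time.

**Part (b).** Conditioning on $(Z_1,\dots,Z_m)$ shows that $f^*\le T_b$. For the other inequality, apply Lemma 10 with $\tau=m\alpha$ to the second code in Lemma 9, and then apply Lemma 8. ∎

#### Proof of Theorem 4

We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). The input consists of integers $s_1,\dots,s_{3h}\in(B/4,B/2)$ with sum $hB$. The question is whether they can be split into $h$ groups, each with sum $B$.

Put $n=4h$. Let $d_1,\dots,d_n$ consist of the $s_i$ and $h$ copies of $-B$. A partition exists if and only if the $d_i$ can be ordered so that all partial sums lie in $[0,B]$. Given a partition, follow each group by one copy of $-B$. Conversely, in any such order each step $-B$ must go from $B$ to $0$, so these steps separate the $s_i$ into groups with sum $B$. This reformulation is familiar from the stock size problem (Kellerer et al. 1998).

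**The data.** Put $K=2B+2$ and $M=nK+1$. The mediator takes the values $o,u_1,\dots,u_n,v_1,\dots,v_n$. Set
$$p(o)=q(o)=\frac1M,\qquad p(u_i)=\frac{K+2d_i}M,\qquad q(v_i)=\frac KM,\qquad r\equiv\rho=\frac n{2n+1},$$
with all other masses zero and $P(x)=\frac12$. Then $U=\rho$, and every compatible model has
$$\mathrm{PNS}=\rho-P(y_x,y_{x'}).$$

View $M\pi$ as a flow from the sources $o^+,u_1,\dots,u_n$ to the sinks $o^-,v_1,\dots,v_n$, where $o^+$ and $o^-$ are two copies of $o$. After relabeling, any path from $o^+$ to $o^-$ through all nodes has the form
$$o^+,\ v_1,\ u_1,\ v_2,\ u_2,\ \dots,\ v_n,\ u_n,\ o^-.$$
Write $D_j=d_1+\dots+d_j$ and $v_{n+1}=o^-$. A flow supported on this path is forced to carry
$$1\ \text{ on }o^+v_1,\qquad 2B+1-2D_{j-1}\ \text{ on }u_jv_j,\qquad 1+2D_j\ \text{ on }u_jv_{j+1}.$$
These amounts are nonnegative exactly when every $D_j$ lies in $[0,B]$. So a coupling supported on such a path exists if and only if a partition exists.

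**If a partition exists.** Take such a coupling. Identifying $o^+$ with $o^-$ turns the path into a cycle on the $2n+1$ mediator values. Number them consecutively by $j\in\mathbb Z_{2n+1}$. Draw $\xi$ uniformly from $\mathbb Z_{2n+1}$, and set $Y_j=1$ when $\xi\in\{jn,\dots,jn+n-1\}$. Each $Y_j$ has mean $\rho$, and adjacent values never both have outcome $1$. Hence $U^*=\rho=U$.

**If no partition exists.** Fix any law of the response function. PNS is linear in $\pi$, so it is maximized at a vertex of the transportation polytope. At a vertex, $M\pi$ is integral.

Each connected component of the support has equal supply and demand. The nodes $o^+$ and $o^-$ are the only ones with odd supply or demand, so they lie in the same component. Take a shortest path between them, of length $2j+1$. If $j=n$, it visits every node, and being shortest it has no chord. It would then be the entire support, which is impossible without a partition. So $j<n$.

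Identifying $o^+$ with $o^-$ gives a cycle on $2j+1$ mediator values, or a loop if $j=0$. An independent set in this cycle has at most $j$ vertices. So if $\ell$ of its values have outcome $1$, at least $\ell-j$ of its edges have outcome $1$ at both ends. The expected number of such edges is at least
$$(2j+1)\rho-j=\frac{n-j}{2n+1}\ge\frac1{2n+1}.$$
Each edge has $\pi$-mass at least $1/M$. Therefore
$$U^*\le U-\frac1{M(2n+1)}.$$

All numerators and denominators in the data, and the inverse of this gap, are polynomial in $h$ and $B$. Both assertions of the theorem follow. ∎

### A.2 Calculation in the Newsletter Example

Let $\mu=(0.05,0.45,0.45,0.05)$ and $\nu=(0.45,0.05,0.05,0.45)$. The data give $p_x=q_{x'}=\mu/2$ and $p_{x'}=q_x=\nu/2$. The tail probabilities are as follows.

| $t$ | $[0,.05)$ | $[.05,.45)$ | $[.45,.55)$ | $[.55,.95)$ | $[.95,1]$ |
|---|---|---|---|---|---|
| $\mu\{r>t\}$ | 1 | 0.95 | 0.5 | 0.05 | 0 |
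| $\nu\{r>t\}$ | 1 | 0.55 | 0.5 | 0.45 | 0 |

By symmetry, $H_a=G_a$. Hence $L=0.4\times0.4=0.16$ and $U=0.5-0.16=0.34$. For $S=\{3,4\}$ and $\rho=\frac12$, we have $\Delta=0$ conditionally on each value of $X$. Applying (7) to each value, with this common $S$, shows that $U$ is attained.

We have $P(y_x)=P(y_{x'})=P(y)=\frac12$, and every cell of $P(X,Y)$ equals $\frac14$. So Li and Pearl's Theorem 1 gives $[0,\frac12]$.

With the experimental data alone, the coupling $Z_{x'}=Z_x$ gives $\mathrm{PNS}=0$. The coupling $Z_{x'}=5-Z_x$ with the $S$-response gives $\mathrm{PNS}=\frac12$. The mediator term in Li and Pearl's Theorem 2 depends only on $p$, $q$, and $r$ and is valid for this last model. It is therefore at least $\frac12$ and does not narrow their interval.
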